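# The Integrality Gap of Matching with Fine Balance on Three or More Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett, Vielma and Zubizarreta showed that a linear-sized formulation for matching with fine balance has an integral linear programming relaxation when there are two covariates or the covariates are nested, and that integrality can fail with three. In this paper, we determine the strength of the relaxation for any number of covariates. First, with three covariates its integrality gap is at most $2(K-1)$, where $K$ is the *smallest* of the three numbers of categories, and this bound is attained. Second, with $K_1\ge\dots\ge K_P$ categories and a sample of size $T\ge2$, the worst-case gap is, up to absolute constants,
$$\sum_{p=3}^P\min\Big\{T,\ \sqrt{T(K_p-1)},\ (K_p-1)\sqrt p\Big\}.$$
The two largest covariates do not appear in this sum. Third, under a standard complexity assumption, no polynomial-time lower bound has a worst-case gap of smaller order. The key step is a sharp necklace splitting theorem for fractional flows in networks.

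## 1 Introduction

### 1.1 Fine balance and linear programming

Fine balance requires a matched sample to reproduce the marginal distributions of a set of nominal covariates (Rosenbaum et al. 2007). Bennett et al. (2018) match each treatment group to a common template by minimizing the total deviation from fine balance. Their main theoretical result is that the linear programming (LP) relaxation of this problem is integral for two covariates, and for the nested covariates of Pimentel et al. (2015). Hochbaum and Rao (2020) give network flow algorithms for two covariates and prove NP-hardness for three. See Sauppe et al. (2014) and Hochbaum et al. (2020) for related complexity results, and Brumberg et al. (2022) for randomized rounding of balancing LPs.

### 1.2 Three questions

The first question is how much the relaxation loses when a third covariate is added. Two covariates define a bipartite graph whose edges are the units, and a third colors the edges. The closest earlier work therefore concerns matchings with $k$ colors or budgets. Grandoni et al. (2014) and Hogan et al. (2026) round fractional matchings with an error of $O(k^2)$. Balasubramanian et al. (2026) lose, in each color, an amount logarithmic in the number of edges, and do so in polynomial time. They also report two recent manuscripts with linear bounds for the budgeted problem: $7k/3$ for bipartite matching and $6k+3$ for matroid intersection. We know these manuscripts only through that account. We find the exact worst case for fine balance, and the same argument gives $2k$ for budgeted bipartite matching.

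The second question is how the loss grows with the number of covariates. The Beck–Fiala bound proved by Guo et al. (2026) gives an error of $O(\sqrt P)$ per category, and so $O(\sqrt P\sum_pK_p)$ in total. This is far from the truth when the covariates have unequal sizes or the sample is small. We find the correct order for all values of the parameters.

The third question is whether another tractable formulation could be much stronger. We show that, in the worst case, it could improve the gap only by a constant factor.

### 1.3 Main ideas

A fractional solution is a flow in a network built from two of the covariates. We divide $q$ copies of this flow into $q$ shares that agree on $d$ further linear statistics, as thieves divide a necklace in the theorem of Alon (1987). We prove that, for large $q$, a share needs on average at most $2d+o(1)$ interruptions. For a constant flow on one circle, this is a theorem of the type of Stromquist and Woodall (1985). The difficulty in a network is to pay nothing for branching or for closing cycles. We handle it by showing that the space of divisions with few interruptions has no homology in low degrees.

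The remaining covariates are rounded by a random walk that releases constraints gradually, in the spirit of Beck and Fiala (1981), Deville and Tillé (2004) and Bansal (2019). The lower bounds amplify an instance with three covariates, following an idea of Charikar et al. (2011), with random sign matrices as in Kashin (1977).

### 1.4 Outline

Section 2 states the results on fine balance. Section 3 presents the splitting theorem and applies it. Section 4 contains a summary and remarks. The longer proofs are in Appendices A–D.

## 2 Strength of the formulation with many covariates

After fixing notation in Section 2.1, we treat three covariates in Section 2.2 and any number of covariates in Section 2.3. Section 2.4 concerns computation.

### 2.1 The formulation

Let $\mathcal L$ be a set of $L\ge T$ units. Covariate $p\in\{1,\dots,P\}$ partitions $\mathcal L$ into $K_p$ possibly empty categories $\mathcal L_{p,k}$, where $K_1\ge\dots\ge K_P\ge2$. The template gives integer targets $N_{p,k}\ge0$ with $\sum_kN_{p,k}=T$.

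Write $z(S)=\sum_{\ell\in S}z_\ell$. A *fractional selection* is a vector $z\in[0,1]^{\mathcal L}$ with $z(\mathcal L)=T$, and a *selection* is an integral one. The linear-sized formulation is
$$\text{minimize }\sum_{p,k}v_{p,k}\quad\text{subject to}\quad |z(\mathcal L_{p,k})-N_{p,k}|\le v_{p,k},\quad z\text{ a selection}.\tag{1}$$
Put $f_p(z)=\sum_k|z(\mathcal L_{p,k})-N_{p,k}|$, and call $f=\sum_pf_p$ the *imbalance*. Let $\mathrm{OPT}$ and $\mathrm{LP}$ be the minima of $f$ over selections and over fractional selections. Let $G(T;K_1,\dots,K_P)$ be the supremum of $\mathrm{OPT}-\mathrm{LP}$ over all instances with these parameters. The quadratic-sized formulation of Bennett et al. (2018) has the same two optimal values, so our bounds on the gap apply to it too. Statements about extreme points refer only to (1).

A *chain* is a possibly empty set of covariates that can be ordered so that each partition refines the previous one.

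### 2.2 Three covariates and three chains

The following theorem is proved in Section 3.2.

**Theorem 2.1.** *Suppose that the covariates are partitioned into three chains $\mathcal A,\mathcal B,\mathcal C$. Let $K$ be the number of categories of the finest covariate in $\mathcal C$, with $K=1$ if $\mathcal C$ is empty. For every fractional selection $z$ there is a random selection $Z$ with $\mathbb EZ=z$ and*
$$\mathbb Ef_p(Z)=f_p(z)\quad(p\in\mathcal A\cup\mathcal C),\qquad \mathbb Ef_p(Z)\le f_p(z)+2(K-1)\quad(p\in\mathcal B).$$
*In particular, $\mathrm{OPT}-\mathrm{LP}\le2|\mathcal B|(K-1)$.*

If $\mathcal C$ is empty, Jensen's inequality forces the expected deviation in every category to equal that of $z$. Each feasible $(z,v)$ with minimal $v$ is then an average of integral feasible points, so the relaxation of (1) is integral. This case contains both conditions of Bennett et al. (2018). It also follows from the total unimodularity of two laminar families (Edmonds 1970). The new content is the case $K>1$, where the constant is best possible.

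**Theorem 2.2.** *We have $G(T;K_1,K_2,K_3)\le2(K_3-1)$, with equality whenever $T\ge4(K_3-1)$ and $K_2>4(K_3-1)$.*

*Proof.* The inequality is Theorem 2.1 with one covariate in each chain.

For equality, let $d=K_3-1$ and take $d$ disjoint cycles of length eight. The edges are the units. The vertices are alternately categories of covariates 1 and 2, each with target 1. In cycle $j$, one perfect matching forms category $j$ of covariate 3, with target 2. All remaining edges form category 0, with target $2d$. Add $T-4d$ units that lie in category 0 and in one new category of each of covariates 1 and 2, and raise these three targets by $T-4d$. Giving weight $1/2$ to the edges and 1 to the added units shows that $\mathrm{LP}=0$.

Now fix a selection and a cycle $j$. The signed deviations on the two sides of the cycle have equal sums, so the total absolute deviation at its vertices is even. If it is zero, the selected edges form a perfect matching of the cycle, and category $j$ deviates by 2. Hence $\mathrm{OPT}\ge2d$. ∎

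For example, when balancing hospital, procedure and one binary covariate, the gap is at most 2, however many hospitals and procedures there are.

### 2.3 Any number of covariates

Define
$$d_p=\min\{K_p-1,T\},\qquad \phi_p=\sqrt{d_p\min\{T,pd_p\}},\qquad \Phi=\sum_{p=3}^P\phi_p .$$
Equivalently, $\phi_p=\min\{T,\sqrt{T(K_p-1)},(K_p-1)\sqrt p\}$. Note that $d_p\le\phi_p\le T$. We prove the two halves of the next theorem in Appendices C and D.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, for all $T\ge2$, all $P$ and all $K_1\ge\dots\ge K_P\ge2$,*
$$c\,\Phi\le G(T;K_1,\dots,K_P)\le14\,\Phi .$$

For $P\le2$ the sum is empty and the gap is zero. For $P\ge3$ covariates with $K$ categories each and $T\ge PK$, the worst-case gap has order $KP^{3/2}$.

### 2.4 Complexity

The proof of Theorem 2.1 is topological and does not give an efficient algorithm. At the price of one more term, however, the rounding can be done efficiently (Appendix C).

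**Proposition 2.4.** *For $P\ge3$, a selection with expected imbalance at most $\mathrm{LP}+15\Phi+3d_2$ can be sampled in expected polynomial time.*

This has the optimal order whenever $d_2=O(\Phi)$, for instance when $K_2=O(K_3)$. The last result, proved in Appendix D, shows that the order $\Phi$ is not particular to formulation (1).

**Proposition 2.5.** *There is an absolute constant $c'>0$ with the following property. Fix any sequence of parameter vectors $(T;K_1,\dots,K_P)$ whose $n$th member can be written in unary in time polynomial in $n$ and satisfies $T,\Phi\ge n$. Unless $\mathrm{NP}\subseteq\mathrm{coRP}$, no polynomial-time algorithm distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge c'\Phi$ on instances with these parameters.*

Under this assumption, every polynomial-time lower bound on $\mathrm{OPT}$ falls short by at least $c'\Phi$ on some such instance. Otherwise, testing whether the bound is positive would separate the two cases.

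## 3 Splitting a fractional flow

### 3.1 The splitting theorem

Let $(V,E)$ be a finite directed multigraph without loops. For $x\in\mathbb R^E$, let $\operatorname{net}_v(x)$ be the inflow minus the outflow at node $v$. Fix $\alpha\in(0,1)^E$ such that every $\beta_v=\operatorname{net}_v(\alpha)$ is an integer. The *defect* of $g\in\{0,1\}^E$ at $v$ is $\delta_v(g)=\operatorname{net}_v(g)-\beta_v$.

A *share* assigns to each arc a step function $[0,1]\to\{0,1\}$, defined up to finitely many points and read from tail to head. Its jumps are *cuts*. Its successive values form an alternating *word*, such as $1$ or $010$, and its integral is its *mass*. The defect of a share at $v$ is computed as above, using for each incident arc the letter at the end that meets $v$. The *cost* of a share is
$$\text{number of cuts}+\sum_{v\in V}|\text{defect at }v| .$$
Thus a share of cost zero is an integral flow with net inflows $\beta$.

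Let $q$ be a prime such that no $q\alpha_e$ is an integer. All large primes qualify. Let $\Lambda$ be the polytope of matrices $\lambda\in[0,1]^{q\times E}$ with $\sum_i\lambda_{i,e}=q\alpha_e$ for all $e$. We prove the following theorem in Appendix A.

**Theorem 3.1.** *Let $\psi_1,\dots,\psi_q:\Lambda\to\mathbb R^d$ be continuous, and suppose that permuting the rows of $\lambda$ permutes the values $\psi_i(\lambda)$ in the same way. Then there are $q$ shares of total cost at most $2(q-1)d+6|E|$ whose matrix of masses $\lambda$ lies in $\Lambda$ and satisfies $\psi_1(\lambda)=\dots=\psi_q(\lambda)$.*

The term $6|E|$ does not depend on $q$, so it disappears from the average cost as $q\to\infty$.

### 3.2 From shares to matched samples

For a chain $\mathcal A$ and a fractional selection $y$, let $\Pi_{\mathcal A}(y)$ be the polytope of fractional selections $y'$ such that
$$\lfloor y(S)\rfloor\le y'(S)\le\lceil y(S)\rceil$$
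whenever $S$ is a single unit or a category of a covariate in $\mathcal A$. Since the targets are integers, $f_p$ is affine on this polytope for $p\in\mathcal A$. Also, $y'\in\Pi_{\mathcal A}(y)$ implies $\Pi_{\mathcal A}(y')\subseteq\Pi_{\mathcal A}(y)$.

Two chains $\mathcal A,\mathcal B$ define a network. The nonempty categories of each chain form a tree, with one level per covariate and an added root. Direct the $\mathcal A$-tree away from its root and the $\mathcal B$-tree toward its root. Each unit is an arc from its finest $\mathcal A$-category to its finest $\mathcal B$-category, with the root used if a chain is empty. A fractional selection $z$ is then a flow of value $T$ between the roots. The arc joining a category $S$ to its parent carries $z(S)$.

In Appendix B we apply Theorem 3.1 to this network and obtain the following.

**Proposition 3.2.** *Let $\mathcal A,\mathcal B$ be chains, $M\in\mathbb R^{d\times\mathcal L}$, $z$ a fractional selection and $\varepsilon>0$. For some $q$ there are $y_1,\dots,y_q\in\Pi_{\mathcal A}(z)$, with average $z$ and with $My_i=Mz$ for all $i$, such that every choice of selections $Z_i\in\Pi_{\mathcal A}(y_i)$ satisfies*
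$$\frac1q\sum_{i=1}^qf_p(Z_i)\le f_p(z)+2d+\varepsilon\qquad(p\in\mathcal B).$$

*Proof of Theorem 2.1.* Let the rows of $M$ be the indicators of $K-1$ categories of the finest covariate in $\mathcal C$. Each $y_i$ from Proposition 3.2 then has the same counts as $z$ in all categories of $\mathcal C$.

Apply the integrality of network flows to the network of $\mathcal A$ and $\mathcal C$. It shows that $y_i$ is the mean of a random selection
$$Z_i\in\Pi_{\mathcal A}(y_i)\cap\Pi_{\mathcal C}(y_i)\subseteq\Pi_{\mathcal A}(z)\cap\Pi_{\mathcal C}(z).$$
Let $Z=Z_i$ for a uniformly random $i$. Then $\mathbb EZ=z$. The equalities for $p\in\mathcal A\cup\mathcal C$ hold because $f_p$ is affine on the last polytope, and the inequalities for $p\in\mathcal B$ hold up to $\varepsilon$. The distributions on the finite set of selections form a compact set, so we may let $\varepsilon\to0$. ∎

### 3.3 Matchings with budgets

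The splitting theorem also gives the bound announced in Section 1.2.

**Proposition 3.3.** *Consider a bipartite graph with edge weights $w_e\in[0,1]$ and $k$ nonnegative length functions on the edges. For every fractional matching $x$ there is a matching of weight at least $w\cdot x-2k$ whose $k$ total lengths are at most those of $x$.*

*Proof.* Extend $x$ to a circulation by adding a source, a sink and a return arc. Delete the arcs with integral flow, and let $\alpha$ consist of the fractional parts of the others. Apply Theorem 3.1 with $\psi_i$ equal to the $k$ total lengths of the $i$th row of masses. Each share, together with the edges having $x_e=1$, then has the same lengths as $x$. The average weight is $w\cdot x$.

Discard every edge that contains a cut. If a vertex still meets $m\ge2$ edges, its defect has absolute value at least $m-1$, because its source or sink arc carries at most 1. Discard $m-1$ of these edges. The result is a matching, no length has increased, and the weight lost is at most the cost of the share. Average over the shares and let $q\to\infty$. ∎

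## 4 Summary and remarks

The integrality of the fine balance relaxation for two covariates is the first case of a general formula for its gap. With three covariates the worst-case gap is exactly $2(K_3-1)$ once the other parameters are large enough. With any number of covariates it has order $\Phi$. Neither bound depends on the number of available units or on the two largest covariates.

Two points remain unsettled here. We have not optimized the constants in Theorem 2.3, and the lower one is small. We also do not know whether the rounding in Theorem 2.1 can be found in polynomial time, or whether the term $d_2$ can be removed from Proposition 2.4.

## Appendix A: Proof of the splitting theorem

All homology has coefficients in $\mathbb F_q$. We use the following form of the Borsuk–Ulam theorem (Volovikov 1996). If $\mathbb Z_q$ acts on a nonempty finite CW complex $Y$ with $\tilde H_j(Y)=0$ for all $j\le h-1$, then there is no equivariant map from $Y$ to a sphere $S^{h-1}$ with a free $\mathbb Z_q$-action.

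Let $X$ be the space of $q$-tuples of shares whose matrix of masses lies in $\Lambda$. Let $X_c$ consist of the tuples of total cost at most $c$. We show that $X$ is acyclic and that $(X_c,X_{c-1})$ has homology only in high degrees. A filtration with a similar property appears in Visy (2011) for symmetric groups.

### A.1 Cells

The step functions with a given word $w$ having $k$ cuts form an open $k$-simplex, whose coordinates are the lengths of the constant pieces. Letting lengths vanish attaches it to shorter words. Deleting an end letter removes one cut, and deleting an inner letter removes two. So for $k\ge1$ the cellular boundary is
$$\partial w=(w\text{ without its first letter})+(-1)^k(w\text{ without its last letter}).$$
This is the usual cell structure of $S^\infty$.

A *pattern* is a choice of a word for every pair $(i,e)$, with $1\le i\le q$ and $e\in E$. Its cell is a product of simplices, its degree is its total number of cuts, and its boundary is given by the product rule. The total cost depends only on the pattern. Define
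$$\mathrm{lo}_e=\#\{i:\text{the word at }(i,e)\text{ is }1\},\qquad \mathrm{hi}_e=q-\#\{i:\text{the word at }(i,e)\text{ is }0\}.$$
Passing to a face cannot decrease $\mathrm{lo}_e$ or increase $\mathrm{hi}_e$. It cannot increase the cost either, since deleting an end letter removes a cut and changes one defect by 1. Hence the patterns satisfying given upper and lower bounds on these quantities span a chain complex, in which boundary terms that violate the bounds are discarded.

On an open cell, the total mass of arc $e$ ranges over $(\mathrm{lo}_e,\mathrm{hi}_e)$, or equals the integer $\mathrm{lo}_e=\mathrm{hi}_e$. Different arcs vary independently. So, with $a_e=\lfloor q\alpha_e\rfloor$, the cell meets $X$ exactly when
$$\mathrm{lo}_e\le a_e<\mathrm{hi}_e\tag{2}$$
for all $e$.

Because no $q\alpha_e$ is an integer, the $|E|$ mass equations are transversal to every face that they meet. They slice each product of simplices in a convex polytope of codimension $|E|$, whose faces are the slices of the faces. These slices make $X$ a CW complex with finite subcomplexes $X_c$. Orient them using a fixed orientation of $\mathbb R^E$. The cellular complex of $X$ is then the complex of patterns satisfying (2), with degrees lowered by $|E|$.

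**Lemma A.1.** *The space $X$ is acyclic.*

*Proof.* The patterns using only the words $0$, $1$ and $01$ form a subcomplex homeomorphic to the nonempty convex set $\Lambda$. Filter both chain complexes by the number of words that contain a cut. Condition (2) depends only on which words are $0$, which are $1$, and which contain a cut.

The associated graded complex of $X$ is therefore a direct sum of tensor powers of the complex spanned by the words with a cut. That complex computes $H_*(S^\infty,S^0)$, which has dimension one and is generated by $01$. So the inclusion of $\Lambda$ induces an isomorphism on the homology of the graded complexes, and hence on homology. ∎

### A.2 Patterns of a fixed cost

We begin with a calculation at one node. Let $B(m)$ be the chain complex of subsets of an $m$-element set, graded by cardinality, with the usual boundary. It is exact for $m\ge1$. Consequently, for $m\ge1$, its subcomplex of sets of size at most $U$ has no homology below degree $U$.

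**Lemma A.2.** *Let $\delta\in\mathbb Z$. In $B(m_+)\otimes B(m_-)$, give a pair of sets of sizes $u,w$ the cost $u+w+|\delta+u-w|$. Let $\sigma\in\{\pm1\}$ satisfy $\sigma(\delta+m_+-m_-)\ge0$. Then the complex of pairs of cost exactly $\gamma$ has no homology below degree $(\gamma-\sigma\delta)/2$.*

*Proof.* By symmetry take $\sigma=1$. The cost equals $\max\{\delta+2u,-\delta+2w\}$. We may assume that $U=(\gamma-\delta)/2$ and $W=(\gamma+\delta)/2$ are nonnegative integers, since otherwise the complex is zero.

If $m_+=0$, then $\delta\ge m_-$ and every pair has cost $\delta$. The complex is then zero unless $U=0$, in which case there is nothing to prove.

If $m_+\ge1$, the complex is the quotient of $\{u\le U,\,w\le W\}$ by $\{u\le U-1,\,w\le W-1\}$. By the Künneth formula, the first has no homology below degree $U$ and the second has none below $U-1$. The long exact sequence gives the claim. ∎

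We remove the conditions (2) one arc at a time, which requires a more general statement. Fix $c$. Take any $a\in\mathbb Z^E$, a set $F\subseteq E$, and letters $\eta_e\in\{0,1\}$ for $e\notin F$. Let $C(a,F,\eta)$ be the complex of patterns of cost exactly $c$, graded by the number of cuts, such that:

- (2) holds for $e\in F$;
- $\mathrm{lo}_e=a_e$ for $e\notin F$ with $\eta_e=1$;
- $\mathrm{hi}_e=a_e$ for $e\notin F$ with $\eta_e=0$.

Call a node *closed* if it meets no arc of $F$. At a closed node $\delta_v(\eta)$ is defined, and a sign $\sigma_v\in\{\pm1\}$ is *admissible* if $\sigma_v\delta_v(\eta)\ge0$. Given admissible signs, put
$$\Delta_v(a)=\operatorname{net}_v(a)-q\beta_v,\qquad \Theta=\sum_{v\text{ closed}}\sigma_v\Delta_v(a)+\sum_{v\text{ not closed}}|\Delta_v(a)| .$$

**Lemma A.3.** *For any admissible signs, $C(a,F,\eta)$ has no homology below degree $(c-\Theta)/2-|F|$.*

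*Proof.* We use induction on $|F|$.

*The case $F=\emptyset$.* Put $\xi_{i,e}=\eta_e$ if the word at $(i,e)$ is the single letter $\eta_e$, and $\xi_{i,e}=1-\eta_e$ otherwise. The conditions say that $\sum_i\xi_{i,e}=a_e$. The set of words equal to $\eta_e$ can only grow on passing to a face, and its size is fixed. So the complex is a direct sum over $\xi$. Fix $\xi$, and note that
$$\sum_i\delta_v(\xi_i)=\Delta_v(a).\tag{3}$$

If $\xi_{i,e}\ne\eta_e$, the word at $(i,e)$ is any word containing the letter $\xi_{i,e}$. Its *core* is the part from the first to the last occurrence of that letter. The word consists of its core and an optional letter $\eta_e$ at each end. Each retained boundary term either removes an optional letter or shortens a core. Filter by the total length of the cores. It suffices to prove the claim for the associated graded complex, in which the cores are fixed. Let $\kappa$ be their total number of cuts.

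Group the optional letters by the share $i$ and the node $v$ at which they lie. With none of them present, the defect is $\delta_v(\xi_i)$. Each one adds a cut and raises or lowers this defect by 1. With all of them present, the defect is $\delta_v(\eta)$. The group at $(i,v)$ is therefore as in Lemma A.2, with $\delta=\delta_v(\xi_i)$ and $\sigma=\sigma_v$.

The total cost is $\kappa$ plus the local costs $\gamma_{i,v}$. No local cost can increase under the boundary, and their sum is fixed. Hence the complex is a direct sum of tensor products of the complexes in Lemma A.2. By that lemma and (3), each summand has no homology below degree
$$\kappa+\frac12\sum_{i,v}\big(\gamma_{i,v}-\sigma_v\delta_v(\xi_i)\big)=\frac{c+\kappa-\Theta}{2}\ge\frac{c-\Theta}2 .$$

*Changing one coordinate of $a$.* Now let $F\ne\emptyset$, and fix the number $j_0=(c-\Theta)/2-|F|$. Suppose that two integer vectors $b,b'$ differ only at $e\in F$, with $b'_e=b_e+1$. Let $J$ be defined like $C(b',F,\eta)$, but with the condition $\mathrm{lo}_e\le b'_e\le\mathrm{hi}_e$ at $e$. Then
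$$C(b,F,\eta)=J/\{\mathrm{lo}_e=b'_e\},\qquad C(b',F,\eta)=J/\{\mathrm{hi}_e=b'_e\}.$$
The two subcomplexes are $C(b',F\setminus\{e\},\eta)$ with $\eta_e=1$ and with $\eta_e=0$. Call them the *walls* of this step.

Suppose that both walls have admissible signs for which their value of $\Theta$ is at most the original $\Theta+2$. By induction they have no homology below $j_0$. The long exact sequences then show that $C(b,F,\eta)$ and $C(b',F,\eta)$ have isomorphic homology below $j_0$.

Moreover, $C(b,F,\eta)=0$ if $b_e\notin\{0,\dots,q-1\}$ for some $e\in F$. It remains to reach such a vector from $a$ by unit steps whose walls satisfy the bound. We keep the given signs at the closed nodes. Newly closed nodes receive any admissible sign, unless one is specified.

*If some node $v$ meets exactly one arc $e$ of $F$.* The two choices of $\eta_e$ give consecutive integer values of $\delta_v(\eta)$. So one sign $\sigma_v$ is admissible for both, and we use it. Change $a_e$ repeatedly in the direction that decreases $\sigma_v\Delta_v$. After $t\ge0$ steps, the term of $v$ is at most $|\Delta_v(a)|-t$. The term of the other end $v'$ of $e$ is at most $|\Delta_{v'}(a)|+t$. All other terms are unchanged, so every wall has value at most $\Theta$.

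*If there is no such node.* Then $F$ contains an undirected cycle, possibly of length two. Walk around it repeatedly, adding 1 to $a_e$ when $e$ is traversed forward and subtracting 1 when it is traversed backward. At every moment $\Delta$ differs from its initial value only at the starting node and the current node, by at most 1 at each. Neither was closed, so every wall has value at most $\Theta+2$.

In both cases some coordinate in $F$ eventually leaves $\{0,\dots,q-1\}$. ∎

*Proof of Theorem 3.1.* Apply Lemma A.3 with $F=E$ and $a=\lfloor q\alpha\rfloor$. Here $\Theta\le\sum_v|\operatorname{net}_v(a-q\alpha)|\le2|E|$. After lowering degrees by $|E|$, we obtain
$$H_j(X_c,X_{c-1})=0\qquad\text{for }j<c/2-3|E| .$$
Let $h=(q-1)d$ and $Y=X_{2h+6|E|}$. Then $H_j(X,Y)=0$ for $j\le h$. By Lemma A.1, $Y$ is nonempty and $\tilde H_j(Y)=0$ for $j\le h-1$. If $d=0$, we are done.

Otherwise, let $\mathbb Z_q$ permute the shares cyclically. Subtracting the average of the $\psi_i$ from each of them gives an equivariant map from $Y$ to
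$$\Big\{(u_1,\dots,u_q)\in(\mathbb R^d)^q:\sum_iu_i=0\Big\}.$$
This space has dimension $h$, and the action on its unit sphere is free because $q$ is prime. By the Borsuk–Ulam theorem stated above, the map has a zero. ∎

## Appendix B: Proof of Proposition 3.2

Take the flow $z$ in the network of $\mathcal A$ and $\mathcal B$. Delete the arcs with integral flow, and let $\alpha$ consist of the fractional parts of the others. Its net inflows are integers. Vectors indexed by $E$ are understood to vanish on deleted arcs.

The masses of a share need not conserve flow, so we first repair them on the $\mathcal A$-tree.

**Lemma B.1.** *There is a continuous map $\lambda\mapsto\lambda'$ from $\Lambda$ to itself, commuting with permutations of the rows, such that for every row $i$ and every node $v$ of the $\mathcal A$-tree:*

1. *$\operatorname{net}_v(\lambda'_i)=\beta_v$;*
2. *either $\lambda'_i\le\lambda_i$ on all arcs leaving $v$, or $\lambda'_i\ge\lambda_i$ on all of them.*

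*Proof.* Leave the arcs of the $\mathcal B$-tree unchanged, and process the $\mathcal A$-tree from the root down. At $v$, let $O$ be the set of outgoing arcs. The outflow $t_i$ required by condition 1 is the repaired mass on the incoming arc, taken as zero if there is none, minus $\beta_v$. Thus all $t_i$ lie in $[-\beta_v,1-\beta_v]$, and $\sum_it_i=q\sum_{e\in O}\alpha_e$.

Consider the matrices $\mu\in[0,1]^{q\times O}$ with column sums $q\alpha_e$, row sums $t_i$, and
$$\sum_{e\in O}|\mu_{i,e}-\lambda_{i,e}|\le\Big|t_i-\sum_{e\in O}\lambda_{i,e}\Big|\qquad\text{for all }i.$$
Given the row sums, this inequality is condition 2. We claim that such a matrix exists.

Look at all $\mu\in[0,1]^{q\times O}$ with the correct column sums in which every row has moved from $\lambda_i$ toward its target sum, with all entries moving in that direction and without passing the target. This set is compact and contains the restriction of $\lambda$. Choose a member whose row sums $r_i$ minimize $\sum_i|r_i-t_i|$.

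If the minimum is positive, there are $i,j$ with $r_i>t_i$ and $r_j<t_j$. No arc has both $\mu_{i,e}>0$ and $\mu_{j,e}<1$, since moving a little mass from $i$ to $j$ would be an improvement. So the number $n$ of positive entries in row $i$ satisfies
$$t_i<r_i\le n\le r_j<t_j .$$
But no integer lies strictly between two points of $[-\beta_v,1-\beta_v]$. This proves the claim.

Define $\lambda'$ on $O$ as the feasible $\mu$ of least Euclidean norm. It is unique, so the choice commutes with permutations. The feasible set is a nonempty polytope given by a fixed constraint matrix and a right-hand side that is continuous in $\lambda$. Such polytopes vary continuously in the Hausdorff metric (Hoffman 1952), so $\lambda'$ is continuous. ∎

*Proof of Proposition 3.2.* For $\lambda\in\Lambda$, put $y_{i,\ell}=\lfloor z_\ell\rfloor+\lambda'_{i,\ell}$. By Lemma B.1(1), $y_i$ has total $T$, and $y_i(S)=\lfloor z(S)\rfloor+\lambda'_{i,e}$ for each $\mathcal A$-category $S$ with tree arc $e$. So $y_i\in\Pi_{\mathcal A}(z)$, and the $y_i$ have average $z$.

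Apply Theorem 3.1 with $\psi_i=My_i$ and $q\ge6|E|/\varepsilon$. We obtain shares whose costs $c_i$ have average at most $2d+\varepsilon$, and for which $My_i=Mz$ for all $i$.

Fix $i$ and a selection $Z\in\Pi_{\mathcal A}(y_i)$. Define $\zeta\in\{0,1\}^E$ as follows. On the unit arcs and the $\mathcal A$-tree, it is the flow of $Z$ minus the integer part of the flow of $z$. There it agrees with $\lambda'_i$ wherever $\lambda'_i$ is integral, and it has no defect at the $\mathcal A$-nodes. On each arc $e$ of the $\mathcal B$-tree, let $\zeta_e$ be a random letter with mean $\lambda_{i,e}$.

We compare $\zeta$ with a second vector $g\in\{0,1\}^E$. On the $\mathcal B$-tree put $g=\zeta$. On the arcs leaving an $\mathcal A$-node, put $g=\lceil\lambda_i\rceil$ in the first case of Lemma B.1(2), and $g=\lfloor\lambda_i\rfloor$ otherwise. Every $g_e$ occurs in the word at $(i,e)$. So its distances to the two end letters sum to at most the number of cuts in that word, which gives
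$$\sum_v|\delta_v(g)|\le c_i.\tag{4}$$

On the arcs leaving an $\mathcal A$-node $v$, we have $\zeta\le g$ in the first case and $\zeta\ge g$ in the second. Since $\delta_v(\zeta)=0$, it follows that
$$\sum_{e\text{ leaving }v}|\zeta_e-g_e|\le|\delta_v(g)|+\sum_{e\text{ entering }v}|\zeta_e-g_e| .$$
Sum over the $\mathcal A$-nodes. The tree arcs cancel, so the total of $|\zeta_e-g_e|$ over the unit arcs is at most the total of $|\delta_v(g)|$ over the $\mathcal A$-nodes. With (4), this yields
$$\sum_{v\text{ in the }\mathcal B\text{-tree}}|\delta_v(\zeta)|\le c_i .$$

Let $p\in\mathcal B$. Empty categories contribute a constant to $f_p$ and can be ignored. For a category $S$ of $p$ with tree arc $e(S)$, the difference $Z(S)-\lfloor z(S)\rfloor-\zeta_{e(S)}$ is the sum of the defects in the subtree of $S$. These subtrees are disjoint.

Put $\nu_{i,S}=\lfloor z(S)\rfloor+\lambda_{i,e(S)}$. Averaging over the random letters and using Jensen's inequality gives $\sum_S|Z(S)-\nu_{i,S}|\le c_i$. Writing $N_S$ for the target of $S$, we conclude that
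$$f_p(Z)\le\sum_S|\nu_{i,S}-N_S|+c_i .$$
The numbers $\nu_{i,S}$ have average $z(S)$ and lie between two consecutive integers, where $|\cdot-N_S|$ is affine. Averaging over $i$ completes the proof. ∎

## Appendix C: Upper bounds for many covariates

Merging the categories with target zero does not change $f_p$. So we may assume that covariate $p$ has $d_p+1$ categories. By Theorem 2.1 we may also assume that $P\ge3$. Put
$$R_p=\sum_{j\ge p}d_j,\qquad m_p=\min\{T,R_p\},$$
and note that $R_3\le\Phi$.

**Lemma C.1.** *Every fractional selection $y$ is the mean of a random selection $Z\in\Pi_{\{1\}}(y)$ such that*
$$\mathbb Ef_p(Z)\le f_p(y)+3\sqrt{d_pm_p}\qquad(p\ge2).$$
*For rational $y$, it can be sampled in expected polynomial time.*

*Proof.* Start at $x=y$, and suppose that $x$ has $n>0$ fractional coordinates. Let $U$ be the space of directions supported on these coordinates that preserve:

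- the total, and every count of covariate 1 that is currently an integer;
- all counts of every covariate $p\ge2$ with $4R_p\le n$.

The categories of covariate 1 with integral counts, together with the union of its other categories, are disjoint sets with integral sums. Each contains no fractional coordinate or at least two. So the first conditions have rank at most $n/2$. The second conditions add at most $n/4$. Thus $\dim U\ge n/4$.

Take an orthogonal basis $u_j$ of $U$. Let $s_j,t_j>0$ be maximal with $x+s_ju_j$ and $x-t_ju_j$ in $\Pi_{\{1\}}(x)$. Choose $j$ with probability proportional to $1/(s_jt_j\|u_j\|_2^2)$, and move to one of these two points so that the step $\omega$ has mean zero. The covariance of $\omega$ is then $\theta$ times the orthogonal projection onto $U$, for some $\theta>0$. Each step makes a further coordinate or count of covariate 1 integral. So the walk ends at a selection $Z$ after at most $2L$ steps.

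Let $A_p$ be the incidence matrix of the categories of covariate $p$. Its columns have norm 1, so, conditionally on $x$,
$$\mathbb E\|A_p\omega\|_2^2\le\theta n\le4\theta\dim U=4\,\mathbb E\|\omega\|_2^2 .$$
Let $x'$ be the first point of the walk with fewer than $4R_p$ fractional coordinates. Then $A_px'=A_py$. By the orthogonality of martingale increments,
$$\mathbb E\|A_p(Z-y)\|_2^2\le4\,\mathbb E\|Z-x'\|_2^2=4\,\mathbb E\sum_\ell x'_\ell(1-x'_\ell)\le4m_p .$$
Since $A_p$ has $d_p+1\le2d_p$ rows, the Cauchy–Schwarz inequality gives $\mathbb E\|A_p(Z-y)\|_1\le\sqrt{8d_pm_p}$, as required.

The $u_j$ can be taken to be integer vectors of bit length polynomial in $L$, because $U$ is defined by a $0/1$ matrix. Each step multiplies the common denominator of $x$ by an integer of polynomial length, and all probabilities are rational. This gives the running time. ∎

**Lemma C.2.** *We have $\sum_{p\ge3}\sqrt{d_pm_p}\le4\Phi$.*

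*Proof.* All indices here are at least 3. Let $I=\{p:pd_p\le T\}$. For $p\notin I$, the term is at most $\sqrt{d_pT}=\phi_p$. For $p\in I$ we have $\phi_p=d_p\sqrt p$, so
$$\sum_{p\in I}\sqrt{d_pm_p}\le\Phi^{1/2}\Big(\sum_pm_p/\sqrt p\Big)^{1/2}.$$
As $1+\sqrt8<4$, it suffices to bound the last sum by $8\Phi$.

Put $w_j=m_j-m_{j+1}$, with $m_{P+1}=0$. Then $0\le w_j\le d_j$, $\sum_jw_j\le T$, and
$$\sum_pm_p/\sqrt p\le2\sum_jw_j\sqrt j .$$
The indices in $I$ contribute at most $\Phi$ to $\sum_jw_j\sqrt j$. If there are other indices, let $r$ be the largest. They contribute at most $T\sqrt r$. For $p\le r$ we have $d_p\ge d_r>T/r$, and so $\phi_p\ge T\sqrt p/r$. Since $\sum_{p=3}^r\sqrt p\ge r^{3/2}/3$, we get $T\sqrt r\le3\Phi$. ∎

*Proof of the upper bound in Theorem 2.3.* Apply Proposition 3.2 to an optimal fractional selection, with $\mathcal A=\{1\}$ and $\mathcal B=\{2\}$. Let $M$ consist of $R_3$ indicator rows that, together with the total, determine all counts of covariates $3,\dots,P$. Round a uniformly chosen $y_i$ by Lemma C.1.

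In expectation, covariate 1 loses nothing and covariate 2 loses at most $2R_3+\varepsilon\le2\Phi+\varepsilon$. By Lemma C.2, the others lose at most $12\Phi$ in total. Let $\varepsilon\to0$. ∎

*Proof of Proposition 2.4.* Apply Lemma C.1 directly to a rational optimal solution of the LP. Covariate 2 now loses at most $3\sqrt{d_2m_2}\le3R_2\le3d_2+3\Phi$. The other covariates are bounded as before. ∎

## Appendix D: Lower bounds for many covariates

We first recall a standard fact about random sign matrices.

**Lemma D.1.** *Let $H$ be a $Q\times b$ matrix of independent uniform signs, where $b=1$ or $b\le Q/1024$. With probability at least $3/4$, we have $\|Hx\|_1\ge Q\|x\|_2/4$ for all $x\in\mathbb R^b$.*

*Proof.* The case $b=1$ is immediate. For a row $h$ and a unit vector $x$, the variable $\langle h,x\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|\langle h,x\rangle|\ge1/\sqrt3>1/2$. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991) give
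$$\mathbb E\sup_{\|x\|_2\le1}\Big(\mathbb E|\langle h,x\rangle|-\frac{\|Hx\|_1}Q\Big)\le\frac2Q\,\mathbb E\Big\|\sum_{i=1}^Q\epsilon_ih_i\Big\|_2\le2\sqrt{b/Q}\le\frac1{16},$$
where the $h_i$ are the rows and the $\epsilon_i$ are independent signs. The supremum is nonnegative, so Markov's inequality completes the proof. ∎

A *seed of size $s$* is an instance with three covariates, each with $s$ categories of target 1. It has *strength $\rho$* if every set of its units, of any size, has imbalance at least $\rho s$.

**Lemma D.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Given a seed of size $s$ and parameters with $T\ge C_0s$ and $\Phi\ge C_0s^{3/2}$, one can construct a random instance with these parameters, in time polynomial in $T$, $P$ and the length of the seed, such that:*

1. *if the seed has $\mathrm{LP}=0$, or $\mathrm{OPT}=0$, then so does the new instance;*
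2. *if the seed has strength $\rho$, then $\mathrm{OPT}\ge c_0\rho\Phi$ with probability at least $1/2$.*

*Proof.* Take $\lfloor T/s\rfloor$ disjoint copies of the seed. Add $T-s\lfloor T/s\rfloor$ units, each alone in three new categories of target 1. This gives three *base covariates* with $T$ categories each, which we number copy by copy. Every new covariate will be obtained by merging categories of a base covariate and adding their targets. This proves the first claim.

*Construction.* For $j\ge0$ with $p_j=3\cdot2^j\le P$, let block $j$ consist of covariates $p_{j-1}+1,\dots,p_j$, where $p_{-1}=0$. Covariates after the last block are made constant. Block $j$ has $3Q$ members for an integer $Q\ge p_j/6$. For this block put
$$D=12288,\quad d=d_{p_j},\quad n=\min\{T,p_jd\},\quad g=\lceil d/2\rceil,\quad b=\lceil n/(Dd)\rceil .$$
Then $n/(2D)\le gb\le n\le T$. Also, either $b=1$ or $b\le2p_j/D\le Q/1024$.

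In each base covariate, merge categories $gb,\dots,T$ into one. Arrange the resulting $gb$ classes in $g$ groups of $b$. Draw a $Q\times b$ sign matrix $H$. Each pair of a base covariate and a row $h$ of $H$ defines one covariate of the block: within each group, merge the classes at which $h$ has the same sign. This covariate has at most $2g\le d+1$ categories, as permitted.

*Imbalance in one block.* Suppose that the seed has strength $\rho$, that $H$ satisfies the conclusion of Lemma D.1, and that $n\ge4Ds$. The last condition gives $gb\ge2s$.

Fix a selection, and let $x\in\mathbb Z^b$ list the signed deviations of the classes in one group. For row $h$, the two categories from this group contribute at least $|\langle h,x\rangle|$. Over all rows, the group contributes at least
$$\|Hx\|_1\ge\frac{Q\|x\|_1}{4\sqrt b}.$$
The first $gb-1$ classes of the base covariates include all categories of $\lfloor(gb-1)/s\rfloor$ copies of the seed. So the sum of $\|x\|_1$ over the groups of all three base covariates is at least $\rho(gb-s)\ge\rho gb/2$. The imbalance in the block is therefore at least
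$$\frac{\rho\,Qg\sqrt b}{8}\ge\frac{\rho\,p_j\phi_{p_j}}{96\sqrt D}.$$

*Summing the blocks.* Give block $j$ the weight $p_j\phi_{p_j}$. For $p_j\le p<2p_j$ we have $\phi_p\le\sqrt2\,\phi_{p_j}$, so the total weight is at least $\Phi/\sqrt2$.

Take $C_0\ge4D$. A block with $n<4Ds$ then has $p_jd<4Ds$, and its weight is at most $4Ds\sqrt{p_j}$. Summing a geometric series, such blocks have total weight at most $4(4Ds)^{3/2}$. For $C_0$ large, the other blocks have total weight at least $\Phi/2$. By Lemma D.1 and Markov's inequality, with probability at least $1/2$, at least half of this weight belongs to blocks whose matrix satisfies the conclusion of that lemma. This proves the second claim. ∎

*Proof of the lower bound in Theorem 2.3.* We may assume that $P\ge3$. Take the seed of size 2 whose units have profiles $000,011,101,110$. The weights $1/2$ give $\mathrm{LP}=0$. Any two units agree in some covariate, and a set of any other size deviates in all three. So the seed has strength 1. Lemma D.2 proves the bound when $T\ge2C_0$ and $\Phi\ge2^{3/2}C_0$.

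In the remaining cases, add to this seed $T-2$ copies of the unit $000$, and raise the target of each category 0 to $T-1$. Still $\mathrm{LP}=0$. A balanced selection would have to satisfy
$$z_{011}+z_{101}=z_{011}+z_{110}=z_{101}+z_{110}=1,$$
which is impossible in integers. Repeat the three covariates $\lfloor P/3\rfloor$ times and make any others constant. The gap is at least $\lfloor P/3\rfloor\ge\max\{1,(P-2)/3\}$. Since $\Phi\le T(P-2)$, this is at least a constant multiple of $\Phi$ when either $T$ or $\Phi$ is bounded by an absolute constant. ∎

*Proof of Proposition 2.5.* Petrank (1994) proved that the following is NP-hard for some constant $\rho>0$. Given a three-dimensional matching instance on three sets of size $s$, distinguish the case in which it has a perfect matching from the case in which every matching has at most $(1-\rho)s$ triples.

We may assume that there are at least $s$ triples, and we regard them as the units of a seed. In the first case the seed has $\mathrm{OPT}=0$. In the second case it has strength $\rho$. To see this, take any set of triples. Its size is at least $s$ minus its total deficit in the first covariate. Deleting at most one triple per unit of excess turns it into a matching. So a set of imbalance $f$ contains a matching of size at least $s-f$, which forces $f\ge\rho s$.

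Apply Lemma D.2 with the parameter vector of index $n=\lceil C_0s^{3/2}\rceil$. The first case always gives $\mathrm{OPT}=0$. The second gives $\mathrm{OPT}\ge c_0\rho\Phi$ with probability at least $1/2$. With $c'=c_0\rho$, an algorithm as in the proposition would therefore imply $\mathrm{NP}\subseteq\mathrm{coRP}$. ∎
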